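# Sums of circuits without triangles, and cost sharing with forbidden coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract** In the two-matching and unrooted traveling salesman games, coalitions of fewer than three players are forbidden, and optimal cost shares come from Seymour's description of the cone of circuits. We ask how much further the ban can go. When an arbitrary family of three-player coalitions is also forbidden, we describe the resulting cone completely, by non-negativity, Seymour's cut inequalities and one new family, the *truss* inequalities. The forbidden triangles may overlap in any way. For $n$ players the cone has an extended formulation of size $O(n^5)$, so an optimal cost share can be found in strongly polynomial time. Suppose instead that coalitions are forbidden when their size lies in a fixed finite set containing a number greater than three. Then finding an optimal cost share is strongly $\mathcal{NP}$-hard, even for metric costs, and no extended formulation of polynomial size exists.

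## 1 Introduction

A cost sharing game consists of a set $V$ of $n$ players, a family $\mathcal S$ of coalitions that are able to secede, and a cost $c(S)$ for each $S\in\mathcal S$. A vector $w\in\mathbb R^V$ is a *cost share* if $\sum_{i\in S}w_i\le c(S)$ for all $S\in\mathcal S$. The *Optimal Cost Share Problem* (OCSP) asks for a cost share of maximum value $\sum_{i\in V}w_i$.

Caprara and Letchford [2] showed that this value is the bound obtained from the *assignable* inequalities of the underlying optimization problem. They determined these inequalities for the two-matching game and for the unrooted traveling salesman game, whose OCSP was known to be polynomially solvable [6]. In both games the players are served by circuits. The answer is closely tied to a theorem of Seymour [13] (see also [4]): a non-negative vector $x$, indexed by the edges of a graph, is a conic combination of circuits if and only if it satisfies the *cut inequalities*

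$$\sum_{e\in D}x_e\ \ge\ 2x_f\qquad\text{for every cut } D \text{ and every } f\in D. \tag{1}$$

The framework of [2] allows coalitions to be forbidden, and in these two games the forbidden ones are those with fewer than three players. The threshold matters. Suppose that three players are located at one point, and three more at distance 1 from it. A tour of all six costs 2. If triples may secede, no cost share has positive value. If they may not, charging $1/3$ to each player recovers the whole cost. This raises a question that, to our knowledge, has not been considered: *which further coalitions can be forbidden without losing a tractable description of the assignable inequalities?*

In this paper we show that any family of triples can be forbidden. We extend Seymour's theorem to conic combinations of circuits that avoid a prescribed family of triangles (Theorem 1), and we derive a linear program of polynomial size for the OCSP (Theorem 2). We also show that forbidding any larger size destroys both compactness and, unless $\mathcal P=\mathcal{NP}$, polynomial solvability (Theorem 3). This settles the question for every fixed finite set of forbidden sizes.

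The closest earlier work concerns triangle-free 2-factors. Polyhedral descriptions were given in [3] for the case in which an edge may be used twice, and in [8] for subcubic graphs. Kobayashi [11] gave an extended formulation, of exponential size, for edge-disjoint forbidden triangles. Decompositions of Eulerian graphs into circuits other than triangles were studied in [9].

A recent preprint [15] finds a minimum cost triangle-free 2-factor in polynomial time. Together with the ellipsoid method and the construction of Sect. 2.2, this already makes the OCSP polynomially solvable when all triples are forbidden, so we claim no priority for that fact alone. Our contribution is the explicit description of the cone and its compact formulation. The triangle-free 2-factor polytope itself has no compact formulation, by [12], since one of its faces projects onto the perfect matching polytope (join two copies of a graph by paths of length two).

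The paper is organized as follows. Section 2 defines the games. In Sect. 3 we describe the cone when triples are forbidden, and in Sect. 4 we apply the description to cost sharing. Larger coalitions are treated in Sect. 5, and Sect. 6 contains concluding remarks.

## 2 Games with forbidden coalitions

Throughout, $G=(V,E)$ is the complete graph on the players and $c\in\mathbb Q^E$ is a cost vector. Circuits and cuts are regarded as sets of edges. We write $ij$ for an edge, $\delta(i)$ for the set of edges at $i$, $\chi^F$ for the incidence vector of $F\subseteq E$, and $x(F)$ for $\sum_{e\in F}x_e$. Given edge lengths, an edge or circuit is *negative* if its length is negative.

### 2.1 Definition and basic properties

**Definition 1** Let $\mathcal S$ be a family of subsets of $V$, each of size at least three, with $V\in\mathcal S$. A circuit is *admissible* if its vertex set belongs to $\mathcal S$. In the *unrooted traveling salesman game* on $\mathcal S$, $c(S)$ is the minimum cost of a circuit with vertex set $S$. In the *two-matching game* on $\mathcal S$, it is the minimum cost of a set of admissible circuits whose vertex sets partition $S$.

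**Observation 1** *In either game, $w$ is a cost share if and only if no admissible circuit is negative for the lengths $\alpha_{ij}=c_{ij}-(w_i+w_j)/2$.*

*Proof* The length of a circuit with vertex set $S$ is its cost minus $\sum_{i\in S}w_i$. This settles the first game. The constraints of the second game imply those of the first, and each of them is a sum of constraints for single admissible circuits. $\square$

We therefore need not distinguish between the two games. Let $K$ be the cone generated by the incidence vectors of the admissible circuits, and let

$$C^x:=\{x\in K:\ x(\delta(i))=2,\ i\in V\}.$$

By linear programming duality, the value of an optimal cost share is $\min\{cx:x\in C^x\}$. In the terminology of [2], $C^x$ is the set of points satisfying all assignable inequalities. The degree equations are assignable, and so is every homogeneous inequality valid for $K$. Our task is thus to describe $K$.

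### 2.2 An embedding

The following construction turns statements about the cone into statements about the game. Let $L$ be a finite set of integers, each at least three, and suppose that the additional forbidden coalitions are those whose size lies in $L$. Fix $r\ge4$ larger than every member of $L$.

Let $H$ be a simple graph with integer edge lengths $\omega\ne0$. For each vertex $v$ of $H$, add a circuit $Z_v$ on $r$ new vertices, and join $v$ to two adjacent vertices of $Z_v$. Call the resulting graph $\hat H$, and let $Z_v^+$ be the circuit through $v$ and all vertices of $Z_v$. Let $G$ be the complete graph on the $n$ vertices of $\hat H$. With $B:=\sum_e|\omega_e|$, define

$$c_e:=\begin{cases}3B+\omega_e & \text{for edges of } H,\\ 3B & \text{for the other edges of } \hat H,\\ 4B & \text{otherwise.}\end{cases}$$

These costs are metric, since they lie between $2B$ and $4B$.

**Lemma 1** *(a) Project the face of $C^x$ on which $x$ vanishes outside $\hat H$ onto the edges of $H$. The result is the set of conic combinations of admissible circuits of $H$ that have degree at most 2 at every vertex.*

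*(b) The value of an optimal cost share is less than $3Bn$ if and only if $H$ has a negative admissible circuit.*

*Proof* A circuit of $\hat H$ either lies in $H$ or has no edge in $H$. Hence the projection is contained in the stated set. Conversely, a member of that set with degree $2y_v$ at each $v$ is completed to a point of $C^x$ by adding

$$\sum_v\big(y_v\chi^{Z_v}+(1-y_v)\chi^{Z_v^+}\big). \tag{2}$$

This proves (a). If $H$ has a negative admissible circuit, its completion costs less than $3Bn$. Otherwise, Observation 1 shows that charging $3B$ to every player gives a cost share. $\square$

## 3 Forbidding triples

In this section, $\mathcal T$ is an arbitrary family of triangles of $G$, and the admissible circuits are exactly those not in $\mathcal T$.

### 3.1 Truss inequalities

**Definition 2** A *truss* consists of:

- a subfamily $\mathcal H\subseteq\mathcal T$;
- for each $T\in\mathcal H$, an edge $b(T)\in T$, called its *base*, the other two edges being its *sides*;
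- for each edge $f$ that is a side of some triangle of $\mathcal H$, a cut $D_f$ that contains $f$ and the bases of all triangles of $\mathcal H$ having $f$ as a side.

Let $F$ be the set of sides, and let $d_f$ be the number of triangles of $\mathcal H$ having $f$ as a side. The associated *truss inequality* is

$$\sum_{f\in F}\min\{2,d_f\}\,\big(x(D_f)-2x_f\big)\ \ge\ 2\sum_{T\in\mathcal H}x_{b(T)}. \tag{3}$$

The idea is that an admissible circuit using a base must miss one of the two sides. It then leaves slack in the cut inequality of that side.

For a single triangle $T$ on vertices $i,j,k$, with base $jk$, the inequality reads

$$x(D)+x(D')\ \ge\ 2x(T), \tag{4}$$

where $D$ separates $j$ from $i$ and $k$, and $D'$ separates $k$ from $i$ and $j$. Under the degree equations, the choice $D=\delta(j)$, $D'=\delta(k)$ gives the familiar constraint $x(T)\le2$.

### 3.2 An extended formulation

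For each ordered pair $(f,e)$ of distinct edges in a common triangle of $\mathcal T$, introduce a variable $u^f_e$. It represents the total weight of the circuits that contain $e$ but not $f$. For all other pairs, put $u^f_e:=0$. Consider the system

$$0\le u^f_e\le x_e,\qquad e,f\in E, \tag{5}$$

$$u^f_e+u^g_e\ge x_e,\qquad \{e,f,g\}\in\mathcal T, \tag{6}$$

$$x(D)-2x_f\ge u^f(D),\qquad D\text{ a cut},\ f\in D, \tag{7}$$

$$x(D)-2x_f\ge 2u^f_e,\qquad D\text{ a cut},\ e,f\in D. \tag{8}$$

In (6), each edge of the triangle in turn plays the role of $e$. Our main result is the following.

**Theorem 1** *For every family $\mathcal T$ of triangles and every $x\in\mathbb R^E$, the following are equivalent:*

*(i) $x$ is a conic combination of circuits not in $\mathcal T$;*

*(ii) there is a $u$ such that $(x,u)$ satisfies (5)–(8);*

*(iii) $x$ is non-negative and satisfies the cut inequalities (1) and the truss inequalities (3).*

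The theorem applies to any simple graph, by setting $x$ to zero on the missing edges. For $\mathcal T=\emptyset$ it is Seymour's theorem. We begin with the easy implications.

**Lemma 2** *Statement (i) implies (ii), and (ii) implies (iii).*

*Proof* The system is homogeneous, so for the first implication we may take $x=\chi^C$ with $C$ admissible. Set a variable $u^f_e$ to 1 if $e\in C$ and $f\notin C$, and to 0 otherwise. Then (5) holds, and (6) holds because $C$ contains no triangle of $\mathcal T$. A circuit that meets a cut does so in at least two edges. If $f\in C$, then $u^f=0$, and this fact gives (7) and (8). If $f\notin C$, then (7) follows from $u^f\le x$, and (8) follows from the same fact.

Now assume (ii). Non-negativity and (1) follow from (5) and (7). Consider a truss, and let $B_f$ be the set of bases of the triangles having $f$ as a side. Two edges lie in at most one triangle, so these $d_f$ bases are distinct, and they all belong to $D_f$. Using (8) when $d_f=1$ and (7) when $d_f\ge2$, we get

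$$\min\{2,d_f\}\big(x(D_f)-2x_f\big)\ge 2u^f(B_f).$$

Summing over $f\in F$ and applying (6) gives (3). $\square$

### 3.3 Removing the negative triangles

For the remaining implication we pass to the dual. In this subsection and the next, $\alpha\in\mathbb R^E$ is a vector of lengths such that

$$\text{no admissible circuit with at most four edges is negative.} \tag{9}$$

In particular, every negative triangle belongs to $\mathcal T$. For a negative triangle $T$, put $\Delta_T:=-\alpha(T)/2>0$, and call an edge $f\in T$ *low* in $T$ if $\alpha_f<-\Delta_T$. The three edges cannot all be low. We say that $T$ is of *type* 0, 1 or 2 according to its number of low edges.

**Lemma 3** *If distinct negative triangles $T$ and $T'$ share an edge $f$, then*

$$\Delta_T+\Delta_{T'}\le-\alpha_f .$$

*In particular, $f$ is low in both.*

*Proof* The symmetric difference of $T$ and $T'$ is a circuit with four edges. Its length is $-2\Delta_T-2\Delta_{T'}-2\alpha_f$, which is non-negative by (9). $\square$

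Thus an edge of a negative triangle that is not low lies in no other negative triangle. This allows us to modify all negative triangles at once, even when they overlap.

We construct a graph $G'$ with lengths $\alpha'$. First, *remove* from each negative triangle the edges that are not low in it. All other edges of $G$ are *kept*, with their lengths. Then treat each negative triangle $T$, with vertices $i,j,k$, as follows.

- *Type 2.* Nothing is added.

- *Type 1*, with low edge $ij$. Add a new vertex $t$ and three edges with lengths
$$\alpha'_{tk}:=-\Delta_T,\qquad \alpha'_{ti}:=\alpha_{ki}+\Delta_T,\qquad \alpha'_{tj}:=\alpha_{kj}+\Delta_T .$$
The last two lengths are non-negative, and their sum is $-\alpha_{ij}$.

- *Type 0.* Add a new vertex $t$ and three edges with lengths
$$\alpha'_{ti}:=\alpha_{jk},\qquad \alpha'_{tj}:=\alpha_{ik},\qquad \alpha'_{tk}:=\alpha_{ij}.$$
Put $m_i:=\alpha_{jk}+\Delta_T\ge0$, and define $m_j$ and $m_k$ likewise. Then $m_i+m_j+m_k=\Delta_T$. Hence $\alpha'_{ti}=-(m_j+m_k)\le0$, and similarly for the other two edges.

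Replacing a triangle by a star is a standard device, used for example in [11].

**Lemma 4** *If $G'$ has a negative circuit, then $G$ has a negative circuit with at least four edges.*

*Proof* Let $C'$ be a negative circuit of $G'$. Replace each passage of $C'$ through a new vertex $t$ as follows.

- For type 0, replace $i,t,j$ by the path $i,k,j$, and symmetrically for the other pairs. The length is unchanged.
- For type 1, replace $k,t,i$ by the edge $ki$, and $k,t,j$ by the edge $kj$. The length is unchanged. Replace $i,t,j$ by the path $i,k,j$, which is shorter by $2\Delta_T$.

Only removed edges are inserted, and each of these belongs to a single negative triangle. We therefore obtain a set $J$ of distinct edges of $G$, with all degrees even and $\alpha(J)<0$.

We claim that $J$ contains no negative triangle. It misses the removed edge of a triangle of type 2, and it has at most two edges of a triangle of type 0. If it contained a triangle of type 1, then $C'$ would contain $it$, $tj$ and $ij$. It would then consist of these three edges, whose total length is zero, a contradiction.

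Now partition $J$ into circuits. One of them is negative, and by the claim it is not a triangle. $\square$

### 3.4 Completeness of the description

We use the following form of the theorem of Edmonds and Johnson [5].

**Lemma 5** *Let a graph with lengths $\alpha'$ have no negative circuit. Then there is a family of cuts, with positive weights, such that:*

- *every cut of the family contains exactly one negative edge;*
- *the cuts containing an edge $e$ have total weight at most $|\alpha'_e|$, with equality if $e$ is negative.*

*Proof* Let $N$ be the set of negative edges, and let $U$ be the set of vertices of odd degree in $N$. For every $U$-join $J$ we have $|\alpha'|(J)-|\alpha'|(N)=\alpha'(J\triangle N)\ge0$. So $N$ is a minimum $U$-join for the weights $|\alpha'|$. By [5], its weight equals the maximum value of a fractional packing of $U$-cuts with capacities $|\alpha'|$. Complementary slackness gives the two properties. $\square$

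**Lemma 6** *Suppose that (9) holds and that $G'$ has no negative circuit. Then $\alpha x\ge0$ for every $x\ge0$ satisfying (1) and (3).*

*Proof* Apply Lemma 5 to $G'$, and say that each cut of the family *belongs* to its negative edge. Each cut induces a cut of $G$, by ignoring the new vertices. For $e\in E$, let $\lambda_e$ be the total weight of the induced cuts containing $e$.

*Step 1: the values $\lambda_e$.* Let $N$ now denote the set of kept negative edges. For a kept edge $e$, Lemma 5 gives $\lambda_e\le\alpha_e$ if $e\notin N$, and $\lambda_e=|\alpha_e|$ if $e\in N$. We claim that

$$\lambda_e=\alpha_e+2\Delta_T\qquad\text{for each removed edge } e \text{ of a negative triangle } T. \tag{10}$$

Suppose that $T$ is of type 2, with low edges $f$ and $g$. A cut contains either none or two of the edges of a triangle, and no cut of the family contains both $f$ and $g$. So an induced cut contains $e$ exactly when it belongs to $f$ or to $g$. Hence $\lambda_e=-\alpha_f-\alpha_g=\alpha_e+2\Delta_T$.

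Suppose that $T$ is of type 1, with low edge $ij$. The cuts belonging to $ij$ have total weight $-\alpha_{ij}=\alpha'_{ti}+\alpha'_{tj}$, and each contains exactly one of $ti$ and $tj$. They therefore use the full capacity of both edges, and no other cut contains either. It follows that the cuts belonging to $tk$, whose total weight is $\Delta_T$, separate $k$ from $i$ and $j$. Every other cut has $k$ and $t$ on the same side. Hence $\lambda_{ki}=\alpha'_{ti}+\Delta_T=\alpha_{ki}+2\Delta_T$, and similarly for $kj$.

Suppose that $T$ is of type 0. The three edges at $t$ have non-positive length, so a cut of the family contains at most one of them, and then belongs to it. Thus the cuts belonging to $ti$ separate $i$ from $j$ and $k$, and similarly for $tj$ and $tk$. No other cut splits the vertices of $T$. Hence

$$\lambda_{jk}=(m_i+m_k)+(m_i+m_j)=m_i+\Delta_T=\alpha_{jk}+2\Delta_T .$$

This proves (10).

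*Step 2: a lower bound on $\alpha x$.* For each negative edge $h$ of $G'$, let $D_h$ be an induced cut that minimizes $x(D_h)$ among those belonging to $h$. Then

$$\lambda x\ \ge\ \sum_h|\alpha'_h|\,x(D_h).$$

Let $E_T$ be the set of removed edges of $T$. Since $x\ge0$, Step 1 gives

$$\alpha x\ \ge\ \sum_h|\alpha'_h|\,x(D_h)-2\sum_{f\in N}|\alpha_f|\,x_f-2\sum_{T}\Delta_T\,x(E_T), \tag{11}$$

where $h$ ranges over the negative edges of $G'$, and $T$ over the negative triangles of $G$.

*Step 3: triangles of type 0.* For such a triangle, collect the terms of (11) for the negative edges at its new vertex, together with $-2\Delta_Tx(T)$. Their sum is

$$m_i\big(x(D_{tj})+x(D_{tk})-2x(T)\big)$$

plus the two symmetric expressions. An expression with multiplier zero is omitted, and if $m_i>0$ then $tj$ and $tk$ are negative, so that both cuts are defined. Each expression is non-negative by (4). We may therefore delete these terms from (11).

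*Step 4: triangles of types 1 and 2.* We arrange these triangles into a truss. Put $\nu_f:=|\alpha_f|$ for $f\in N$.

For $T$ of type 2, take the removed edge as the base. By Step 1, it lies in the cuts $D_f$ and $D_g$ of both sides.

For $T$ of type 1, the cut $D_{ij}$ contains exactly one of the two removed edges. Take that edge as the base, and let $g$ be the other. Put $D_g:=D_{tk}$, which contains both removed edges, and put $\nu_g:=\Delta_T$. Note that $g\notin N$, and that $g$ is a side of $T$ only.

What remains of (11) can now be written as

$$\alpha x\ \ge\ \sum_f\nu_f\big(x(D_f)-2x_f\big)-2\sum_T\Delta_T\,x_{b(T)}. \tag{12}$$

Here $f$ ranges over $N$ and the edges $g$ just chosen, and $T$ ranges over the triangles of types 1 and 2.

For $s\ge0$, those triangles with $\Delta_T>s$ also form a truss, with the same bases and cuts. Let $d_f(s)$ be the number of them having $f$ as a side. Integrating the truss inequality over $s$ gives

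$$\sum_f\theta_f\big(x(D_f)-2x_f\big)\ \ge\ 2\sum_T\Delta_T\,x_{b(T)},\qquad \theta_f:=\int_0^\infty\min\{2,d_f(s)\}\,ds. \tag{13}$$

The number $\theta_f$ is the sum of the two largest values $\Delta_T$ among the triangles having $f$ as a side, or of all these values if there are fewer than two. For $f\in N$, we have $\theta_f\le|\alpha_f|=\nu_f$. This follows from Lemma 3 if there are at least two such triangles, and from the definition of a low edge if there is one. For the edges $g$, we have $\theta_g=\nu_g$.

Finally, $x(D_f)-2x_f\ge0$ by (1). So (12) and (13) give $\alpha x\ge0$. $\square$

*Proof of Theorem 1* By Lemma 2, it remains to show that (iii) implies (i). Let $x$ satisfy (iii), and let $\alpha$ be any vector for which no admissible circuit is negative. Then (9) holds, and $G'$ has no negative circuit by Lemma 4. Lemma 6 gives $\alpha x\ge0$. By Farkas' lemma, $x\in K$. $\square$

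## 4 Application to cost sharing

We continue to assume that the additional forbidden coalitions are triples. Theorem 1 extends Corollary 4 of [2] as follows.

**Corollary 1** *The polytope $C^x$ is described by non-negativity, the degree equations, the cut inequalities and the truss inequalities. The value of an optimal cost share is the minimum of $cx$ subject to these constraints.*

The system is exponentially large, but it can be written compactly.

**Theorem 2** *For every family of forbidden triples, $K$ and $C^x$ have extended formulations with $O(n^5)$ variables and constraints, and with coefficients in $\{0,\pm1,\pm2\}$. An optimal cost share can be computed in strongly polynomial time.*

*Proof* We apply the max-flow min-cut theorem to the system (5)–(8). For $f=ij$, the constraints (7) say that there is a flow of value $2x_f$ from $i$ to $j$ with capacities $x-u^f$. These capacities are non-negative by (5). For $f=ij$ and $e=ik$ in a common triangle of $\mathcal T$, the constraints (8) say that there is a flow of value $2x_f+2u^f_e$ from $i$ to the set $\{j,k\}$ with capacities $x$. The remaining constraints (8) follow from (7).

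There are $O(n^3)$ flows, each requiring $O(n^2)$ variables and constraints. This gives a homogeneous extended formulation of $K$. Adding the degree equations gives one of $C^x$.

Now minimize $cx$ over this formulation. The program is feasible because $V\in\mathcal S$, and it is bounded. Since the coefficients are bounded, Tardos' algorithm [14] solves its dual in strongly polynomial time. Let $\pi_i$ be the optimal multiplier of the degree equation of $i$. All other constraints are homogeneous, so the optimal value is $2\sum_i\pi_i$, and

$$\sum_{ij\in E}(c_{ij}-\pi_i-\pi_j)\,x_{ij}\ge0\qquad\text{for all } x\in K.$$

By Observation 1, $w:=2\pi$ is a cost share, and it has the optimal value. $\square$

The proof of Theorem 1 also solves the pricing problem without linear programming.

**Corollary 2** *For every family of forbidden triples, one can find a negative admissible circuit, or conclude that none exists, by enumerating the circuits with at most four edges and performing one ordinary negative circuit search in a graph with $O(n^2)$ vertices and edges. In particular, this tests whether a given vector is a cost share.*

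*Proof* The enumeration either finds such a circuit or verifies (9). In the latter case, build $G'$. Each negative triangle has a removed edge of its own, so $G'$ has size $O(n^2)$. A negative circuit of $G'$ can be found by a minimum join computation [5], and the proof of Lemma 4 converts it into a negative admissible circuit. If there is none, Lemmas 2 and 6 give $\alpha(C)\ge0$ for every admissible circuit $C$. $\square$

One might hope that inequality (4), or at least trusses of bounded size, would suffice. This is not the case.

**Observation 2** *For every $q\ge3$ there is a metric game, with all triples forbidden, in which the minimum in Corollary 1 strictly decreases if only trusses with fewer than $q$ triangles are used.*

*Proof* Let $H$ consist of $q$ triangles $T_1,\dots,T_q$ sharing an edge $f$. Give $f$ length $-1$ and all other edges length 0. The only circuits of $H$ through $f$ are triangles. By Lemma 1(b), the associated game has optimal value at least $3Bn$.

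Let $x^*$ equal $1/q$ on every edge of $H$. For each $h\in\{1,\dots,q\}$, the vector $qx^*$ is the sum of $\chi^{T_h}$ and $1/(q-2)$ times the incidence vectors of the four-edge circuits $T_a\triangle T_b$, over all pairs $\{a,b\}$ not containing $h$. By Lemma 2, $x^*$ satisfies (1) and the inequality of every truss that omits $T_h$. A truss with fewer than $q$ triangles omits some $T_h$.

The degrees of $x^*$ are at most 2. Adding (2) therefore gives a point that satisfies the degree equations and all the retained inequalities. Its cost is $3Bn-1/q$. $\square$

## 5 Forbidding larger coalitions

We now show that triples are the limit. The reduction adapts an idea of Arkin and Papadimitriou [1] for mixed graphs. In the form given by Király [10], their result says that it is hard to find a negative directed circuit with more than two arcs.

**Theorem 3** *Let $L$ be a fixed finite set of integers, each at least three, that contains some $\ell\ge4$. Let $\mathcal S=\{S\subseteq V:|S|\ge3,\ |S|\notin L\}$. Then:*

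*(a) the OCSP is strongly $\mathcal{NP}$-hard, even for metric costs;*

*(b) for infinitely many $n$, every linear extended formulation of $C^x$, and hence of $K$, has $2^{\Omega(n^{1/4})}$ inequalities.*

*Proof* Let $\Gamma$ be a graph with vertices $1,\dots,p$ and edge set $A$. We encode its stable sets first as directed circuits, and then as admissible circuits.

*The digraph.* Take nodes $s_0,\dots,s_p$. For each $uv\in A$, take two nodes $z_{uv}$ and $z_{vu}$, joined by two opposite *special* arcs. We call this directed circuit a *switch*. All other arcs are *ordinary*. Add a return arc $(s_p,s_0)$. For each vertex $v$, add a bypass arc $(s_{v-1},s_v)$, and a path $P_v$ from $s_{v-1}$ to $s_v$. The path $P_v$ traverses the special arcs $(z_{vu},z_{uv})$, for the neighbors $u$ of $v$ in any order, linked by new ordinary arcs. Each switch node thus has exactly one entering and one leaving ordinary arc.

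Give length $-1$ to the special arcs, length $1$ to the ordinary arcs entering a switch node, and length $0$ to the rest. In a directed circuit other than a switch, every special arc is immediately preceded by an arc of length 1. Such a circuit therefore has non-negative length, and its length is zero exactly when every arc of length 1 on it is followed by a special arc.

A circuit of length zero cannot leave a path $P_v$ before its end. It therefore visits $s_0,\dots,s_p$ in order, using $P_v$ for the vertices $v$ in some set $I$, and the bypass arcs otherwise. Two paths $P_u$ and $P_v$ share an internal node exactly when $uv\in A$. Hence the directed circuits of length zero correspond one-to-one to the stable sets $I$ of $\Gamma$.

*The undirected graph.* Put $M:=2|A|+1$. Replace each node $z$ by an *inner* edge $z^-z^+$ of length $-M$. Replace each arc $(z,z')$ by an edge from $z^+$ to $(z')^-$, whose length is $M$ plus that of the arc.

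The inner edges form a perfect matching. Circuits that alternate between inner and other edges correspond to directed circuits of the same length. Any other circuit has fewer inner edges than other edges, so its length is at least $M-2|A|=1$.

Each switch has become a circuit with four edges. Subdivide one of its edges so that it has exactly $\ell$ vertices. With $r$ as in Sect. 2.2, subdivide each edge arising from an ordinary arc into $r$ edges. In each subdivision, one new edge keeps the length and the others get length 0. Call the resulting simple graph $H$, and its lengths $\omega$.

The switches are now forbidden. Every other circuit uses an ordinary arc, so it has at least $r$ vertices and is admissible. Consequently, $\omega(C)$ is a non-negative integer for every admissible circuit $C$ of $H$, and it is zero exactly for the circuits $C_I$ corresponding to stable sets $I$. Choose an edge $e_0$ in the subdivided return arc and, for each $v$, an edge $e_v$ in the subdivided first arc of $P_v$. Then $e_0\in C_I$ always, and $e_v\in C_I$ exactly when $v\in I$.

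*Proof of (a).* For $1\le k\le p$, consider the lengths

$$\omega':=(p+1)\,\omega+(k-1)\chi^{\{e_0\}}-\sum_{v=1}^p\chi^{\{e_v\}}.$$

An admissible circuit with $\omega(C)\ge1$ has $\omega'(C)>0$, whereas $\omega'(C_I)=k-1-|I|$. So a negative admissible circuit exists if and only if $\Gamma$ has a stable set of size at least $k$. Now apply Lemma 1(b). The resulting costs are metric and polynomially bounded.

*Proof of (b).* Embed $H$ as in Sect. 2.2, so that $n=O(p^2)$. Take the projection in Lemma 1(a), and intersect it with the hyperplanes $\omega x=0$ and $x_{e_0}=1$. The result is the convex hull of the vectors $\chi^{C_I}$. Its projection onto the coordinates $e_1,\dots,e_p$ is the stable set polytope of $\Gamma$.

Projections and intersections with affine subspaces add no inequalities to an extended formulation. By Fiorini et al. [7], there are graphs on $p$ vertices for which every extended formulation of the stable set polytope has $2^{\Omega(\sqrt p)}$ inequalities. The bound follows. $\square$

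In particular, suppose that only coalitions of at least $k$ players may secede, for a fixed $k\ge3$. Then $C^x$ has a linear extended formulation of polynomial size if and only if $k\le4$.

## 6 Conclusions

We have described the assignable inequalities of the two-matching and unrooted traveling salesman games when any family of triples is forbidden, and we have shown that no fixed finite set of forbidden sizes going beyond three admits a compact description. The positive result rests on the fact that two triangles sharing an edge leave an admissible four-edge circuit. This forces the edges shared by negative triangles to be low, and the remaining edges can then be modified independently.

Several questions remain open. We have not determined which trusses induce facets. Corollary 2 tests a cost share combinatorially, but our method for finding an optimal one uses linear programming, so the question in [2] about a combinatorial algorithm is still unanswered. Finally, it would be interesting to know the worst-case fraction of $c(V)$ that can be recovered in the metric two-matching game when all triples are forbidden.
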